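# A Critical Condition Number for the Logarithmic Parametrization of Correlation Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** A non-singular $n\times n$ correlation matrix, $C$, is determined by the off-diagonal part of $\log C$. We ask whether this reconstruction is stable in the spectral norm as $n$ grows. Over correlation matrices with condition number at most $\kappa$, it is Lipschitz continuous uniformly in $n$ if and only if $\kappa<\kappa^*=e^{4u^*}=121.35\ldots$, where $u^*\tanh u^*=1$. The worst-case Lipschitz constant is $(\log n)^{1+o(1)}$ at $\kappa^*$. Above $\kappa^*$ it lies between two positive powers of $n$, whose exponents tend to $1/2$ as $\kappa\to\infty$. For every $\kappa>\kappa^*$ we construct sparse correlation matrices with condition number $\kappa$ for which shrinking the parameters by a factor $1-n^{-a}$, for some $a>0$, moves a correlation by a fixed amount.

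*Keywords:* Correlation Matrix, Matrix Logarithm, Regularization, Spectral Norm.

*JEL Classification:* C13; C55; C63

## 1 Introduction

We determine when small errors in the logarithmic parameters of a large correlation matrix are guaranteed to produce small errors in the matrix itself. Archakov and Hansen (2021) showed that $\gamma(C)=\mathrm{vecl}(\log C)$, the vector of below-diagonal elements of $\log C$, maps the non-singular correlation matrices one-to-one onto $\mathbb R^{n(n-1)/2}$. They suggested regularizing large matrices through $\gamma$, and the suggestion is taken up again in Archakov and Hansen (2026b). The usual loss for this purpose is the spectral norm, see e.g. El Karoui (2008). It therefore matters whether the inverse mapping, $C(\gamma)$, is stable in this norm, uniformly in $n$.

One would expect any fixed bound on the condition number of $C$ to suffice. We show that the size of the bound matters. The inverse is Lipschitz continuous uniformly in $n$ precisely when the bound is below $\kappa^*=121.35\ldots$. Below this value, spectral-norm consistency passes from the parameters to the correlation matrix with no loss in rate. Above it, there are sparse matrices for which a vanishing amount of linear shrinkage changes a correlation coefficient by a fixed amount. The same constant governs the fixed-point algorithm for $C(\gamma)$. From a nearby starting value, and with errors measured in the maximum norm, the number of iterations is bounded in $n$ below $\kappa^*$, while above $\kappa^*$ at least a multiple of $\log n$ iterations can be needed.

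The closest earlier results concern Euclidean norms. Archakov and Hansen (2021) showed that the Jacobian of their iteration has eigenvalues in $[0,1)$. Zwiernik (2025) derived the bijection from convex duality. Archakov and Hansen (2026a) bounded the eigenvalues of the associated Hessian, and they refer to companion work, which we have not seen, for sharper spectral bounds. Archakov and Hansen (2026c) showed that the condition number of the Jacobian of $\gamma(C)$ is at most that of $C$. The eigenvalue bounds give dimension-free stability in the Frobenius norm for every condition number. In the spectral norm they give a Lipschitz constant of order $\sqrt n$, with no indication of a threshold.

Sparsity of the logarithm of a covariance matrix was studied by Battey (2017). The difficulty found here does not arise when the whole logarithm is retained, because no diagonal has to be recovered. Hansen and Tong (2026) compared sparse restrictions on $\gamma$ with restrictions in other coordinates, with an emphasis on factor models. Our negative results require no factor structure, since all eigenvalues stay in a fixed compact subset of $(0,\infty)$.

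Section 2 explains the constant through a $2\times2$ calculation. The main results are in Section 3, with consequences for estimation in Section 4 and for the algorithm in Section 5. Section 6 concludes, and the Appendix contains the proofs.

## 2 Motivation

When $n=2$, both diagonal elements of $\log C$ equal $-\log\cosh\gamma$, so the discarded diagonal never moves faster than $\gamma$. In higher dimensions the diagonal elements also react to one another. An adjustment that restores one unit variance disturbs the others, and the question is whether these adjustments die out.

Fix $\kappa>1$. Throughout the paper we write

$$
L=\log\kappa,\qquad u=L/4,\qquad \varphi=\kappa+1-2(\kappa-1)/L .
$$

For $0<p<1$, consider the projection

$$
P=\begin{pmatrix}p&\sqrt{p(1-p)}\\ \sqrt{p(1-p)}&1-p\end{pmatrix}.\tag{1}
$$

The covariance matrix $e^{LP}=I+(\kappa-1)P$ has condition number $\kappa$. If we add small amounts $y_1,y_2$ to the diagonal of $LP$, the first log-variance changes, to first order, by

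$$
(1-\pi)y_1+\pi y_2,\qquad \pi=\frac{p(1-p)\varphi}{1+p(\kappa-1)} .
$$

Keeping this variance fixed requires $y_1=-\frac{\pi}{1-\pi}y_2$. The response is thus larger than the disturbance when $2\pi>1$. The maximum of $2\pi$ over $p$ is

$$
\nu(\kappa):=\frac{2\varphi}{(1+\sqrt\kappa)^2}=1-\frac{\tanh u}{u}\,(1-u\tanh u),\tag{2}
$$

where the equality follows from $\tanh u=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $u^*=1.19967\ldots$ be the positive solution of $u\tanh u=1$, and set $\kappa^*=e^{4u^*}$. Then $\nu(\kappa)-1$ has the sign of $\kappa-\kappa^*$.

Two things must be shown to turn this calculation into a theorem. Up to $\kappa^*$, no matrix of any dimension amplifies more than this one. Above $\kappa^*$, many such amplifiers can be connected in series without raising the condition number.

## 3 Theoretical Framework and Main Results

We write $\|\cdot\|$ for the spectral norm. We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the largest absolute row sum of a matrix. The operator $\mathrm{diag}$ turns a vector into a diagonal matrix, and a matrix into the vector of its diagonal elements. The vector of ones is $\iota$, and $\odot$ is the element-wise product. The *spread* of a symmetric matrix is $\lambda_{\max}-\lambda_{\min}$.

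Let $\mathcal C_n(\kappa)$ be the set of non-singular $n\times n$ correlation matrices with $\lambda_{\max}/\lambda_{\min}\le\kappa$. Their eigenvalues lie in $[1/\kappa,\kappa]$. Let $\Gamma=\Gamma(C)$ be $\log C$ with its diagonal set to zero, which is $\gamma$ arranged as a symmetric matrix.

**Definition 1 (Stability Constant).** For $n\ge2$ and $\kappa>1$,

$$
\Lambda_n(\kappa)=\sup\left\{\frac{\|\log\tilde C-\log C\|}{\|\Gamma(\tilde C)-\Gamma(C)\|}:\ C,\tilde C\in\mathcal C_n(\kappa),\ C\ne\tilde C\right\}.
$$

Using $\|\tilde C-C\|$ in the numerator would change $\Lambda_n(\kappa)$ by at most a factor $\kappa$, see (A.2). Appending an uncorrelated variable preserves the condition number, so $\Lambda_n(\kappa)$ is non-decreasing in $n$.

For a symmetric matrix $G$, define

$$
\delta=\mathrm{diag}(e^G),\quad D=\mathrm{diag}(\delta),\quad H=\int_0^1e^{sG}\odot e^{(1-s)G}\,ds,\quad J=I-D^{-1}H .
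$$

The matrix $H$ is the Jacobian of $\delta$ with respect to the diagonal of $G$. Let $A[x]$ denote the symmetric matrix $A$ with its diagonal replaced by $x$. Then $J$, evaluated at $G=A[x]$, is the Jacobian of

$$
g(x)=x-\log\mathrm{diag}(e^{A[x]}).
$$

We use two known facts. Both originate in Archakov and Hansen (2021), and they appear in this form in Archakov and Hansen (2026a, Theorems 1 and 2, and Proposition 1 with the discussion after it).

* **(F1)** There is a unique $x^*$ for which $e^{A[x^*]}$ is a correlation matrix. It depends continuously on $A$, and the iteration $x_{(k+1)}=g(x_{(k)})$ converges to it from every starting value.
* **(F2)** $H\iota=\delta$ and $\lambda_{\min}(e^G)I\preceq H\preceq D\preceq\lambda_{\max}(e^G)I$.

### 3.1 Main Theoretical Results

**Theorem 1.**

*(i) If $1<\kappa<\kappa^*$, then for every $n$,*

$$
\Lambda_n(\kappa)\le1+\frac{\cosh^2u}{1-u\tanh u}.
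$$

*(ii) There are constants $c,K>0$ such that, for all large $n$,*

$$
c\,\frac{\log n}{\log\log n}\le\Lambda_n(\kappa^*)\le K\log n .
$$

*(iii) If $\kappa>\kappa^*$, there are exponents $a(\kappa)$ and $b(\kappa)$, given in (6) and (A.6), such that*

$$
0<a(\kappa)\le\liminf_{n\to\infty}\frac{\log\Lambda_n(\kappa)}{\log n}\le\limsup_{n\to\infty}\frac{\log\Lambda_n(\kappa)}{\log n}\le b(\kappa)<\tfrac12 .
$$

*Moreover, $a(\kappa)\to\frac12$ as $\kappa\to\infty$.*

The bound in (i) is below 3 for $\kappa=10$, below 10 for $\kappa=50$, and below 54 for $\kappa=100$. The proof also shows that its order of growth as $\kappa\uparrow\kappa^*$ cannot be improved.

The instability in (iii) does not require a contrived perturbation. Linear shrinkage of $\gamma$ is enough, and the effect is visible in a single correlation coefficient.

**Theorem 2.** *Let $\kappa>\kappa^*$ and $0<a<a(\kappa)$. There are constants $c,K>0$ with the following property. For every large $n$ there is an $n\times n$ correlation matrix $C_n=C(\gamma_n)$ with condition number $\kappa$, and with at most $K$ non-zero elements in each row of $C_n$ and of $\log C_n$, such that*

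$$
\max_{i,j}\left|\left[C\big((1-n^{-a})\gamma_n\big)-C(\gamma_n)\right]_{ij}\right|\ge c .
$$

Since $\|\Gamma(C_n)\|\le2L$, this perturbation of the parameters has spectral norm $O(n^{-a})$.

The upper bounds in Theorem 1(i) and (ii) rest on the next lemma, which says that the calculation in Section 2 gives the worst case in every dimension.

**Lemma 1.** *Let $1<\kappa\le\kappa^*$. If $G$ is a symmetric matrix with spread at most $\log\kappa$, then $\|J\|_\infty\le\nu(\kappa)$. No smaller constant holds for all $n$, even when $e^G$ is a correlation matrix.*

The proof bounds the positive off-diagonal elements in a row of $H$ by the squared elements of matrix functions of $G$. This reduces the problem to a scalar inequality, which follows from $u\tanh u\le1$.

### 3.2 A Hierarchical Family of Correlation Matrices

All our lower bounds come from one construction. Fix integers $r,N\ge2$, and let $q=r+1$. Take a rooted tree of depth $N$ in which every vertex at depths $0,\dots,N-1$ has $r$ children. Place a group of $q$ variables at each vertex, so that there are $n_N=q(1+r+\dots+r^N)$ variables.

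For each group, choose an orthonormal basis of its coordinates that consists of the *mean vector*, with elements $q^{-1/2}$, and $r$ *contrasts*. This is the basis used for block matrices by Archakov and Hansen (2024). We now pair the $j$-th contrast of each non-terminal group with the mean vector of its $j$-th child, in that order. The only unpaired vectors are the mean vector at the root and the contrasts at depth $N$.

Given scalars $\alpha,\beta$ and symmetric $2\times2$ matrices $B_\ell$, let $T(\alpha;B_0,\dots,B_{N-1};\beta)$ be the matrix that is block diagonal in this basis and acts as follows:

* as $\alpha$ on the mean vector at the root;
* as $B_\ell$ on each pair that links depths $\ell$ and $\ell+1$;
* as $\beta$ on the contrasts at depth $N$.

For $\kappa>1$, let $P$ be as in (1), and set

$$
p=\frac{\sqrt{r+\kappa}}{\sqrt{r\kappa+1}+\sqrt{r+\kappa}},\qquad
\eta=\frac{q}{\sqrt{(r\kappa+1)(r+\kappa)}},\qquad
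S=\eta\,[I+(\kappa-1)P].
$$

**Lemma 2.** *The matrix $C=T(S_{22};S,\dots,S;S_{11})$ is a correlation matrix with condition number $\kappa$. Each row of $C$ and of $\log C$ has at most $q(q+1)$ non-zero elements. Let $G=\log C$. If a vector $y$ equals $y_\ell$ on all variables at depth $\ell$, then $Hy$ has the same structure, with*

$$
(Hy)_\ell=y_\ell-\frac hq\big[r(y_\ell-y_{\ell+1})+(y_\ell-y_{\ell-1})\big].\tag{3}
$$

*Here $y_{-1}=y_0$, $y_{N+1}=y_N$, and*

$$
h=h(r,\kappa)=\frac{(r+1)\varphi}{(\sqrt{r\kappa+1}+\sqrt{r+\kappa})^2}\in(0,1).\tag{4}
$$

For fixed $\kappa$ we have $2h=\nu(\kappa)+O(1/r)$. The equations $(Hy)_\ell=0$, $1\le\ell\le N-1$, form a linear recursion with characteristic polynomial

$$
rh\,z^2+q(1-h)\,z+h.\tag{5}
$$

Let $\rho(r,\kappa)$ be the largest modulus of its roots, and define

$$
a(\kappa)=\sup_{r\ge2}\frac{-\log\rho(r,\kappa)}{\log r}.\tag{6}
$$

When $h>\frac12$, both roots are inside the unit circle. A change of order one at the root is then compatible with an exponentially small disturbance at depth $N$. Sensitivity to the boundary of a tree is familiar from Gibbs measures, where a row-sum condition, due to Dobrushin, also guarantees stability, see Georgii (1988).

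## 4 Auxiliary Results and Properties

### 4.1 Estimation Below the Threshold

Definition 1 restricts both matrices, but the condition number of an estimate is not known in advance. Below the threshold it is enough to restrict the true matrix.

**Corollary 1.** *Let $1<\kappa<\kappa^*$. There are $\epsilon,K>0$, depending only on $\kappa$, such that for all $n$, all $C\in\mathcal C_n(\kappa)$, and all $\hat\gamma$ whose matrix form satisfies $\|\hat\Gamma-\Gamma(C)\|\le\epsilon$,*

$$
\|C(\hat\gamma)-C\|\le K\|\hat\Gamma-\Gamma(C)\| .
$$

Hence any spectral-norm rate of consistency for $\hat\Gamma$ is inherited by $C(\hat\gamma)$, however fast $n$ grows with the sample size. By Theorem 2, this implication fails for every $\kappa>\kappa^*$.

### 4.2 Banded Parameters

Theorem 2 shows that sparsity does not restore stability. A fixed bandwidth does, for any fixed condition number.

**Proposition 1.** *For every $\kappa>1$ there is a constant $K$, depending only on $\kappa$, with the following property. Let $C,\tilde C\in\mathcal C_n(\kappa)$, and suppose that the $(i,j)$ elements of $\Gamma(C)$ and $\Gamma(\tilde C)$ vanish for $|i-j|>w$, where $w\ge1$. Then*

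$$
\|\log\tilde C-\log C\|\le K\sqrt w\,\|\Gamma(\tilde C)-\Gamma(C)\| .
$$

The proof adapts the standard argument for off-diagonal decay of inverses, see Demko, Moss and Smith (1984) and Jaffard (1990).

## 5 Implications for the Algorithm for the Inverse Mapping

Archakov and Hansen (2021) gave a bound of order $\log n$ for the number of iterations of $x_{(k+1)}=g(x_{(k)})$, with a constant that depends on the matrix. We measure the error by $\|x_{(k)}-x^*\|_\infty$, which is the spectral-norm error in $\log C$. For starting values near $x^*$, the threshold decides whether a logarithmic factor is needed.

**Proposition 2.**

*(i) Let $1<\kappa<\kappa_1<\kappa^*$ and $e^{A[x^*]}\in\mathcal C_n(\kappa)$. If $\|x_{(0)}-x^*\|_\infty\le\frac12\log(\kappa_1/\kappa)$, then for all $k$,*

$$
\|x_{(k)}-x^*\|_\infty\le\nu(\kappa_1)^k\,\|x_{(0)}-x^*\|_\infty .
$$

*(ii) Let $\kappa>\kappa^*$. There is a $c>0$ such that the following holds for every sufficiently small $\epsilon>0$ and all $n\ge n_0(\kappa,\epsilon)$. There exist $A$, with $e^{A[x^*]}\in\mathcal C_n(\kappa)$, and $x_{(0)}$, with $\|x_{(0)}-x^*\|_\infty=\epsilon$, such that*

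$$
\|x_{(1)}-x_{(0)}\|_\infty\le n^{-c}\quad\text{and}\quad\|x_{(k)}-x^*\|_\infty\ge\epsilon/2\ \text{ for all }k\le c\log n .
$$

In case (ii), a stopping rule that compares the maximum norm of the step with a fixed tolerance will, for large $n$, stop at once with an error close to $\epsilon$.

## 6 Concluding Remarks

We have shown that the reconstruction of $C$ from $\gamma$ is Lipschitz continuous in the spectral norm on $\mathcal C_n(\kappa)$, uniformly in $n$, exactly when $\kappa<\kappa^*$. High-dimensional theory for estimators of $\gamma$ therefore transfers to $C$ below this value. Above it, the transfer requires more than bounded eigenvalues and sparsity, for instance a band structure.

The negative results concern the worst case. They do not say that a typical matrix with condition number above $\kappa^*$ is unstable, and our examples need very large dimensions when $\kappa$ is near $\kappa^*$. We have not determined the exact growth exponent for a fixed $\kappa>\kappa^*$, and a factor $\log\log n$ separates the two bounds at $\kappa^*$.

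## Appendix of Proofs

The derivative of the matrix exponential at a symmetric $G$, and its inverse, are (Higham, 2008)

$$
\mathcal E_G(V)=\int_0^1e^{sG}Ve^{(1-s)G}ds,\qquad
\mathcal E_G^{-1}(V)=\int_0^\infty(e^G+tI)^{-1}V(e^G+tI)^{-1}dt.\tag{A.1}
$$

Thus $\|\mathcal E_G(V)\|\le\lambda_{\max}(e^G)\|V\|$ and $\|\mathcal E_G^{-1}(V)\|\le\|V\|/\lambda_{\min}(e^G)$. Also, $Hy=\mathrm{diag}(\mathcal E_G(\mathrm{diag}\,y))$. Integrating along line segments gives, for $C,\tilde C\in\mathcal C_n(\kappa)$,

$$
\kappa^{-1}\|\log\tilde C-\log C\|\le\|\tilde C-C\|\le\kappa\|\log\tilde C-\log C\|.\tag{A.2}
$$

We will also use the weights

$$
\omega_s=(e^{sL}-1)(e^{(1-s)L}-1)>0\quad(0<s<1),\qquad\int_0^1\omega_s\,ds=\varphi.\tag{A.3}
$$

### Bounds on the Jacobian

**Lemma A.1.** *Let $G$ have spread at most $L$, and let $m=\sinh(2u)/(2u)$. Then $|[\mathcal E_G(V)]_{ii}|\le m\,\delta_i\|V\|$ for all $V$ and $i$. In particular, $\|J\|_\infty\le1+m$.*

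*Proof.* By the Cauchy–Schwarz inequality,

$$
|[e^{sG}Ve^{(1-s)G}]_{ii}|^2\le\|V\|^2\,[e^{2sG}]_{ii}\,[e^{2(1-s)G}]_{ii}.
$$

Write $G=Q\,\mathrm{diag}(\lambda)Q'$ with $Q$ orthogonal. Set $\mu_k=Q_{ik}^2e^{\lambda_k}/\delta_i$, which sum to one, and $t_k=e^{(2s-1)\lambda_k}$. Then

$$
[e^{2sG}]_{ii}[e^{2(1-s)G}]_{ii}=\delta_i^2\Big(\sum_k\mu_kt_k\Big)\Big(\sum_k\mu_k/t_k\Big)\le\delta_i^2\cosh^2\big((s-\tfrac12)L\big)
$$

by the Kantorovich inequality, because $\max t_k/\min t_k\le e^{|2s-1|L}$. The first claim follows from $\int_0^1\cosh((s-\frac12)L)\,ds=m$. Taking $V$ diagonal gives $\|D^{-1}H\|_\infty\le m$. $\square$

**Lemma A.2.** *Let $1<\kappa\le\kappa^*$ and $p_0=1/(1+\sqrt\kappa)$. For $0<s<1$, define*

$$
f_s(\lambda)=\frac{e^{s\lambda}-1}{e^{sL}-1},\qquad\phi_s=\tfrac12(f_s+f_{1-s}).
$$

*Then $(\phi_s(\lambda)-p_0)^2\le p_0^2e^\lambda$ for $0\le\lambda\le L$.*

*Proof.* Since $\phi_s(\lambda)\ge0$, we have $\phi_s(\lambda)-p_0\ge-p_0e^{\lambda/2}$. It remains to show that $\phi_s(\lambda)\le p_0(1+e^{\lambda/2})$.

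Write $\lambda=L-4\sigma$, with $0\le\sigma\le u$. By convexity of $\sinh$ on $[0,\infty)$,

$$
f_s(\lambda)=e^{-2s\sigma}\,\frac{\sinh(s\lambda/2)}{\sinh(sL/2)}\le e^{-2s\sigma}\Big(1-\frac\sigma u\Big).
$$

Therefore

$$
\phi_s(\lambda)\le\Big(1-\frac\sigma u\Big)e^{-\sigma}\cosh((1-2s)\sigma)\le e^{-\sigma}\Big(\cosh\sigma-\frac{\sigma\cosh\sigma}u\Big).
$$

On the other hand,

$$
p_0(1+e^{\lambda/2})=e^{-\sigma}\,\frac{\cosh(u-\sigma)}{\cosh u}=e^{-\sigma}(\cosh\sigma-\tanh u\,\sinh\sigma).
$$

The result follows because $\sinh\sigma\le\sigma\cosh\sigma$ and $\tanh u\le1/u$. $\square$

**Proof of Lemma 1.** Adding a multiple of $I$ to $G$ does not change $J$, so we may assume that the eigenvalues of $G$ lie in $[0,L]$. By (F2), $\sum_{j\ne i}H_{ij}=\delta_i-H_{ii}\ge0$. Hence

$$
\delta_i\sum_j|J_{ij}|=\sum_{j\ne i}\big(H_{ij}+|H_{ij}|\big)=2\sum_{j\ne i}\max(H_{ij},0).
$$

For $j\ne i$ we have $[e^{sG}]_{ij}=(e^{sL}-1)[f_s(G)]_{ij}$. The product of two real numbers is at most the square of their average, so

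$$
H_{ij}=\int_0^1\omega_s[f_s(G)]_{ij}[f_{1-s}(G)]_{ij}\,ds\le\int_0^1\omega_s[\phi_s(G)]_{ij}^2\,ds .
$$

The right side is non-negative, so it also bounds $\max(H_{ij},0)$. By Lemma A.2, $(\phi_s(G)-p_0I)^2\preceq p_0^2e^G$, and thus

$$
\sum_{j\ne i}[\phi_s(G)]_{ij}^2\le\big[(\phi_s(G)-p_0I)^2\big]_{ii}\le p_0^2\delta_i .
$$

Combining these displays with (A.3) gives $\sum_j|J_{ij}|\le2p_0^2\varphi=\nu(\kappa)$.

For sharpness, take $y_\ell=(-1)^\ell$ in Lemma 2, which is proved next. There $D=I$, and (3) gives $|(Jy)_1|=2h$, which tends to $\nu(\kappa)$ as $r\to\infty$. $\square$

### The Hierarchical Matrices

**Proof of Lemma 2.** The matrices $T(\alpha;B_0,\dots,B_{N-1};\beta)$ have three properties.

(a) Matrix functions act on them block by block.

(b) Suppose $y$ equals $y_\ell$ at depth $\ell$. Adding $\mathrm{diag}(y)$ replaces $\alpha$, $B_\ell$ and $\beta$ by $\alpha+y_0$, $B_\ell+\mathrm{diag}(y_\ell,y_{\ell+1})$ and $\beta+y_N$. This holds because each basis vector is supported on one group.

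(c) Every diagonal element at depth $\ell$ equals $(r[B_\ell]_{11}+[B_{\ell-1}]_{22})/q$, where $[B_{-1}]_{22}=\alpha$ and $[B_N]_{11}=\beta$. Indeed, the $q$ basis vectors of a group belong to different blocks. At each variable in the group, the squared element of the mean vector is $1/q$, and the squared elements of the contrasts sum to $r/q$.

By the choice of $p$ and $\eta$,

$$
rS_{11}+S_{22}=\eta\,[p(r\kappa+1)+(1-p)(r+\kappa)]=q,
$$

so $C$ has unit diagonal by (c). Its eigenvalues are $\eta$ and $\eta\kappa$, together with $S_{11}$ and $S_{22}$, which lie between them. In both $C$ and $\log C$, a variable is linked only to its own group, the parent group, and the $r$ child groups. This gives the sparsity bound.

Let $B=\log S$. Then $[e^{sB}]_{12}=\eta^s(e^{sL}-1)\sqrt{p(1-p)}$. By (A.3), the $2\times2$ matrix $H(B)$ has off-diagonal element $\eta p(1-p)\varphi=h$. By (F2), its diagonal elements are $S_{11}-h$ and $S_{22}-h$. Differentiating the diagonal of $e^{G+t\,\mathrm{diag}(y)}$ at $t=0$ and using (a)–(c) gives

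$$
q(Hy)_\ell=r\big[S_{11}y_\ell-h(y_\ell-y_{\ell+1})\big]+S_{22}y_\ell-h(y_\ell-y_{\ell-1}),
$$

including at $\ell=0$ and $\ell=N$ under the stated conventions. This is (3). Finally, $0<\varphi<\kappa+1$ and the denominator in (4) exceeds $(r+1)(\kappa+1)$, so $0<h<1$. $\square$

**Lemma A.3.** *Let $C\in\mathcal C_n(\kappa)$ and $G=\log C$. For every $y\in\mathbb R^n$,*

$$
\|y\|_\infty\le\kappa\,(2\Lambda_n(\kappa)+1)\,\|Hy\|_\infty .
$$

*Proof.* Replacing $C$ by $(1-\epsilon)C+\epsilon I$ and letting $\epsilon\to0$, we may assume that its condition number is less than $\kappa$. The matrix $V=\mathcal E_G(\mathrm{diag}\,y)-\mathrm{diag}(Hy)$ is symmetric with zero diagonal, so $C+tV\in\mathcal C_n(\kappa)$ for small $|t|$.

The derivative of $\log(C+tV)$ at $t=0$ is $\mathrm{diag}(y)-R$, where $R=\mathcal E_G^{-1}(\mathrm{diag}(Hy))$ satisfies $\|R\|\le\kappa\|Hy\|_\infty$. The off-diagonal part of this derivative has norm at most $2\|R\|$. By Definition 1,

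$$
\|y\|_\infty-\|R\|\le\|\mathrm{diag}(y)-R\|\le2\Lambda_n(\kappa)\|R\| .\qquad\square
$$

### Proofs of the Main Results

**Proof of Theorem 1: upper bounds.** Let $C,\tilde C\in\mathcal C_n(\kappa)$. Write $\log\tilde C-\log C=E+\mathrm{diag}(x)$, where $E=\Gamma(\tilde C)-\Gamma(C)$. For $0\le t\le1$, let $G_t=(1-t)\log C+t\log\tilde C$. Then $\|G_t\|\le L$, and $G_t$ has spread at most $L$ because the spread is a convex function.

Let $\bar H$ and $\bar D$ be the integrals of $H(G_t)$ and $D(G_t)$ over $t\in[0,1]$, and set $\bar J=I-\bar D^{-1}\bar H$. Since $C$ and $\tilde C$ have the same diagonal,

$$
0=\bar Hx+\int_0^1\mathrm{diag}(\mathcal E_{G_t}(E))\,dt .
$$

By Lemma A.1, this can be written as $x=\bar Jx+z$ with $\|z\|_\infty\le m\|E\|$.

By (F2), $\kappa^{-1}\bar D\preceq\bar H\preceq\bar D$. So $\bar D^{1/2}\bar J\bar D^{-1/2}$ is symmetric with eigenvalues in $[0,\theta]$, where $\theta=1-1/\kappa$. The diagonal elements of $\bar D$ lie in $[1/\kappa,\kappa]$. Consequently,

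$$
\|\bar J^k\|\le\kappa\theta^k,\qquad\|\log\tilde C-\log C\|\le\Big(1+m\sum_{k\ge0}\|\bar J^k\|_\infty\Big)\|E\|.\tag{A.4}
$$

The $i$-th row of $\bar J$ is an average of the $i$-th rows of $J(G_t)$, with weights proportional to $\delta_i(G_t)$. So if $\|J(G_t)\|_\infty\le M$ for all $t$, then

$$
\|\bar J^k\|_\infty\le\min\{M^k,\ \kappa\sqrt n\,\theta^k\}.\tag{A.5}
$$

If $\kappa<\kappa^*$, Lemma 1 allows $M=\nu(\kappa)<1$. By (2), $m/(1-\nu(\kappa))=\cosh^2u/(1-u\tanh u)$, which proves (i).

If $\kappa=\kappa^*$, Lemma 1 allows $M=1$, and the sum of (A.5) over $k$ is $O(\log n)$.

If $\kappa>\kappa^*$, Lemma A.1 allows $M=1+m$. Splitting the sum at $k=\log n/(2\log(M/\theta))$ gives $\Lambda_n(\kappa)=O(n^{b(\kappa)})$, where

$$
b(\kappa)=\frac{\log(1+m)}{2[\log(1+m)-\log(1-1/\kappa)]}<\frac12 .\tag{A.6}
$$

**Proof of Theorem 1: lower bounds.** We apply Lemma A.3 to the matrices in Lemma 2.

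First take $y_\ell=(-1)^\ell(N-\ell)$ for $0\le\ell\le N$, so that $\|y\|_\infty=N$. For $1\le\ell\le N-1$, (3) gives

$$
(Hy)_\ell=(-1)^\ell\big[(N-\ell)(1-2h)+h(r-1)/q\big].
$$

At the ends, $(Hy)_0=N(1-2hr/q)+hr/q$ and $|(Hy)_N|=h/q$. Hence

$$
\|Hy\|_\infty\le1+N\big(|1-2h|+2/q\big).\tag{A.7}
$$

At $\kappa=\kappa^*$ we have $1-2h=O(1/r)$. With $r=N$, the right side of (A.7) is bounded, so $\Lambda_n(\kappa^*)\ge cN$ for large $N$ and all $n\ge(N+1)^{N+1}\ge n_N$. The largest such $N$ is of order $\log n/\log\log n$. This proves (ii).

For $\kappa<\kappa^*$, letting $r\to\infty$ and then $N\to\infty$ in (A.7) gives

$$
\sup_n\Lambda_n(\kappa)\ge\frac1{2\kappa(1-\nu(\kappa))}-\frac12 .
$$

This has the same order as the bound in (i) when $\kappa\uparrow\kappa^*$.

Now let $\kappa>\kappa^*$. Fix $r$ and any $\rho>\rho(r,\kappa)$. Set $y_0=1$, and determine $y_1,\dots,y_N$ successively from $(Hy)_\ell=0$, $\ell=0,\dots,N-1$. The value $y_1$ does not depend on $N$, and the later values follow the recursion with characteristic polynomial (5). Thus $|y_\ell|\le K\rho^\ell$, with $K$ independent of $N$. It follows that $\|y\|_\infty\ge1$, while $\|Hy\|_\infty=|(Hy)_N|=O(\rho^N)$.

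Given $n$, the largest $N$ with $n_N\le n$ is $\log n/\log r+O(1)$. Lemma A.3 therefore gives

$$
\liminf_{n\to\infty}\frac{\log\Lambda_n(\kappa)}{\log n}\ge\frac{-\log\rho}{\log r}.
$$

Taking the supremum over $\rho$ and $r$ yields the lower bound $a(\kappa)$.

To see that $a(\kappa)>0$, choose $r$ so large that $h>\frac12$. The roots of (5) have product $1/r\in(0,1)$. The polynomial equals $q>0$ at $z=1$ and $q(2h-1)>0$ at $z=-1$. Hence both roots lie inside the unit circle.

Finally, take $r=2$ and let $\kappa\to\infty$. Then $\varphi/\kappa\to1$ and $h\to3/(3+2\sqrt2)$. The polynomial (5), divided by $h$, tends to $(\sqrt2z+1)^2$, so $\rho(2,\kappa)\to2^{-1/2}$. Together with $a(\kappa)\le b(\kappa)<\frac12$, this shows that $a(\kappa)\to\frac12$. $\square$

**Proof of Theorem 2.** Choose $r$ and $\rho$ with $\rho(r,\kappa)<\rho<r^{-a}$. Given $n$, take the largest $N$ with $n_N\le n$, so that $\rho^N=o(n^{-a})$. Let $C_n$ be the matrix $C$ of Lemma 2 with $n-n_N$ uncorrelated variables appended. These variables are unaffected by shrinkage, and we omit them.

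Let $\tau=1-n^{-a}$, $G=\log C$ and $B=\log S$. Start the iteration in (F1) at the diagonal of $\tau G$. By (a)–(c), every step is constant within each depth. Passing to the limit,

$$
\log C(\tau\gamma_n)=\tau G+\mathrm{diag}(y),
$$

where $y$ takes a common value $y_\ell$ at depth $\ell$.

Let $U_\tau(v,v')$ and $V_\tau(v,v')$ be the first and second diagonal elements of $\exp(\tau B+\mathrm{diag}(v,v'))$. By (c), the unit diagonal requires

$$
rU_\tau(y_\ell,y_{\ell+1})+V_\tau(y_{\ell-1},y_\ell)=q,\qquad1\le\ell\le N-1,\tag{A.8}
$$

$$
r(S_{11})^\tau e^{y_N}+V_\tau(y_{N-1},y_N)=q.\tag{A.9}
$$

Equation (A.8) has the constant solution $\bar y=\log q-\log[rU_\tau(0,0)+V_\tau(0,0)]$, which tends to zero as $\tau\to1$.

At $\tau=1$ and the origin, the derivative of the left side of (A.8) with respect to $y_{\ell+1}$ is $rh>0$. By the implicit function theorem, (A.8) is locally equivalent to $(y_\ell,y_{\ell+1})=F_\tau(y_{\ell-1},y_\ell)$, where $F$ is smooth in all its arguments. The Jacobian of $F_1$ at the origin is the companion matrix of (5). Its spectral radius is less than $\rho$, so its operator norm is less than $\rho$ for a suitable norm on $\mathbb R^2$.

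There is therefore an $\epsilon_0>0$, independent of $N$, such that two statements hold for $\tau$ near one. Every solution of (A.8) in $[-\epsilon_0,\epsilon_0]^3$ is given by $F_\tau$, and $F_\tau$ has Lipschitz constant at most $\rho$ on $[-\epsilon_0,\epsilon_0]^2$ in that norm. We claim that

$$
\|y\|_\infty>\epsilon_0\quad\text{for all large }n.\tag{A.10}
$$

Suppose instead that $\|y\|_\infty\le\epsilon_0$ for infinitely many $n$. Since $(\bar y,\bar y)$ is a fixed point of $F_\tau$, we obtain $|y_{N-1}-\bar y|+|y_N-\bar y|=O(\rho^N)$. Subtract (A.8), evaluated at the constant solution, from (A.9). This gives

$$
re^{\bar y}\big[(S_{11})^\tau-[S^\tau]_{11}\big]=O(\rho^N).
$$

The expression in square brackets vanishes at $\tau=1$, where its derivative is $S_{11}\log S_{11}-[S\log S]_{11}$. This derivative is strictly negative by Jensen's inequality, since $0<p<1$ and $\kappa>1$. Hence $n^{-a}=1-\tau=O(\rho^N)$, a contradiction. This proves (A.10).

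By (A.10), for large $n$ some block $\tau B+\mathrm{diag}(y_\ell,y_{\ell+1})$ is at distance at least $\epsilon_0/2$ from $B$. The logarithm is continuous at $S$, so the exponential of this block is at distance at least $c'$ from $S$, for some $c'>0$ independent of $n$. This difference equals $W'[C(\tau\gamma_n)-C]W$, where the two columns of $W$ are a pair of basis vectors. They are orthonormal and are supported on $2q$ variables in total. Some element of $C(\tau\gamma_n)-C$ therefore has absolute value at least $c'/(2q)$. $\square$

### Proofs of the Remaining Results

**Proof of Corollary 1.** Fix $\kappa_1\in(\kappa,\kappa^*)$, and let $\Lambda$ be the bound in Theorem 1(i) for $\kappa_1$. Choose $\epsilon$ with $2\Lambda\epsilon<\log(\kappa_1/\kappa)$. The path $C_t=C((1-t)\gamma+t\hat\gamma)$ is continuous by (F1).

If its condition number equalled $\kappa_1$ at some $t\in[0,1]$, then $\|\log C_t-\log C\|\le\Lambda\epsilon$. Comparing spreads would give $\log\kappa_1\le\log\kappa+2\Lambda\epsilon$, which is false. Hence $C(\hat\gamma)\in\mathcal C_n(\kappa_1)$, and (A.2) gives the result with $K=\kappa_1\Lambda$. $\square$

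**Proof of Proposition 1.** We use the notation of (A.4). The matrix $G_t^k$ has bandwidth at most $kw$ and norm at most $L^k$. So, for $0\le s\le1$ and integers $\ell\ge0$, the part of row $i$ of $e^{sG_t}$ with $|i-j|>\ell w$ has Euclidean norm at most $\sum_{k>\ell}L^k/k!\le e^{eL-\ell}$. By the Cauchy–Schwarz inequality,

$$
\sum_{j:|i-j|>\ell w}|\bar H_{ij}|\le e^{2eL-2\ell}.
$$

Consider the submultiplicative norm $\|X\|_{(w)}=\max_i\sum_j|X_{ij}|e^{|i-j|/w}$. The last display, together with $0\le\bar J_{ii}\le1$ and $\bar D\succeq\kappa^{-1}I$, shows that $\|\bar J\|_{(w)}\le M_1$ for some $M_1\ge1$ that depends only on $\kappa$.

Split each row of $\bar J^k$ at $|i-j|=R_k$, where $R_k=wk\log(2M_1)$. Using (A.4) for the near elements and the weighted norm for the others,

$$
\|\bar J^k\|_\infty\le\sqrt{2R_k+1}\,\kappa\theta^k+2^{-k}.
$$

The sum over $k$ is at most $\sqrt w$ times a constant that depends only on $\kappa$. The result follows from (A.4). $\square$

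**Proof of Proposition 2.** (i) On the maximum-norm ball of radius $\frac12\log(\kappa_1/\kappa)$ about $x^*$, the spread of $A[x]$ is at most $\log\kappa_1$. By Lemma 1, $g$ has Lipschitz constant at most $\nu(\kappa_1)<1$ on this ball. It fixes the center, so it maps the ball into itself, and the bound follows.

(ii) Apply Theorem 2 with some $\kappa_0\in(\kappa^*,\kappa)$ and $a\in(0,a(\kappa_0))$. Let $x(\tau)=\mathrm{diag}(\log C(\tau\gamma_n))$. Since $\|x(1)\|_\infty\le\log\kappa_0$, (A.10) gives $\|x(1-n^{-a})-x(1)\|_\infty\ge\epsilon_0/2$ for large $n$.

Let $0<\epsilon<\min\{\epsilon_0/2,\frac14\log(\kappa/\kappa_0)\}$. By continuity there is a $\tau\in[1-n^{-a},1]$ with $\|x(\tau)-x(1)\|_\infty=\epsilon$. Take $A=\tau\Gamma(C_n)$ and $x_{(0)}=x(1)$, so that $x^*=x(\tau)$.

We have $\|A[x_{(0)}]-\log C_n\|\le2Ln^{-a}$. For large $n$, the spread of $A[x]$ is therefore at most $L$ whenever $\|x-x_{(0)}\|_\infty\le\epsilon$. In particular, $e^{A[x^*]}\in\mathcal C_n(\kappa)$. By Lemma A.1, $g$ has Lipschitz constant at most $M=1+m\ge2$ on this ball. The same lemma, applied along the segment from $\log C_n$ to $A[x_{(0)}]$, gives $\|x_{(1)}-x_{(0)}\|_\infty\le2mLn^{-a}$. By induction,

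$$
\|x_{(k)}-x_{(0)}\|_\infty\le2mL\,n^{-a}M^k
$$

as long as the right side is at most $\epsilon/2$. Both claims follow for large $n$, with $c=\min\{a/2,\ a/(2\log M)\}$. $\square$
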